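\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FNP}{\mathrm{FNP}}
\newcommand{\FNR}{\mathrm{FNR}}
\newcommand{\FDX}{\mathrm{FDX}}
\newcommand{\FNX}{\mathrm{FNX}}
\newcommand{\mFNR}{\mathsf{mFNR}^*}
\newcommand{\Eopt}{\mathsf{E}^*}
\newcommand{\Esep}{\mathsf{E}_{\rm sep}}
\newcommand{\Efix}{\mathsf{E}_{\rm fix}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\kl}{\mathrm{kl}}

\begin{document}

\title{Error Exponents in Multiple Testing:\\ Fundamental Limits of Exceedance Control and the Need for Compound Rules}
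\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nie and Wu identified the levels at which the false discovery proportion (FDP) and the false non-discovery proportion (FNP) can both be held with probability tending to one in the two-group model, and showed that a separable rule reaches them. We ask how fast this probability can tend to one. For every model whose local false discovery rate has a continuous law, and all nontrivial levels, we determine the entire region of exponents that the two exceedance probabilities can attain. By this measure compound rules are needed in every such model: in an explicit neighborhood of the optimal tradeoff curve, any separable rule with positive exponents can be strictly improved in both. As the levels approach the curve, the gain tends to an explicit factor between one and two. For strong signals it is unbounded. If only the FDP is controlled at an exponential rate, the best false non-discovery rate jumps to its trivial value at a critical exponent, and it cannot be attained adaptively. The model with a fixed non-null proportion has the same first-order limits, but near the curve its exponent is strictly larger and is attained by rejecting a prescribed number of hypotheses.
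\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and problem formulation}

In the two-group model \cite{ETST}, the labels $\theta_1,\dots,\theta_n$ are iid $\mathrm{Bern}(\pi_1)$, with $\theta_i=0$ marking a null, and $\pi_0=1-\pi_1$. Given the labels, the observations $X_i$ are independent with densities $f_{\theta_i}$. A possibly randomized rule $\delta^n\in\{0,1\}^n$ incurs the error proportions
\[
\FDP=\frac{\sum_i\delta_i(1-\theta_i)}{1\vee\sum_i\delta_i},\qquad
\FNP=\frac{\sum_i(1-\delta_i)\theta_i}{1\vee\sum_i(1-\delta_i)},
\]
whose means are the FDR \cite{BH} and the FNR \cite{GW02}. We call the rule \emph{separable} if each $\delta_i$ is determined by $X_i$ and its own independent randomization, in a way that may depend on $i$ and $n$. All other rules are \emph{compound}.

Let $W_i=\Prob(\theta_i=0\mid X_i)$ be the local false discovery rate (Lfdr). Let $W$ be a generic copy, with law $P$ and distribution function $G$. Throughout we assume that \emph{$W$ has no atoms}; in particular $0<W<1$ almost surely. If we reject when $W_i\le t$, where $0<G(t)<1$, the FDP and FNP converge to
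\[
A(t)=\E[W\mid W\le t],\qquad B(t)=\E[1-W\mid W>t].
\]
We call the curve $t\mapsto(A(t),B(t))$ the \emph{frontier}. It traces the optimal tradeoff $\beta=\mFNR(\alpha)$ between the marginal FDR and the marginal FNR \cite{SC}.

Nie and Wu \cite{NW} proved two contrasting results about this curve. If the proportions are controlled in expectation, compound rules improve $\mFNR$ to its greatest convex minorant. If they are controlled with probability tending to one, no improvement is possible, and thresholding the Lfdr is optimal.

The second result does not distinguish among rules whose failure probabilities vanish at different speeds. To do so, fix levels
\[
0<\alpha<\pi_0,\qquad 0<\beta<\pi_1,
\]
so that neither rejecting everything nor rejecting nothing will do. Note that $\alpha<1-\beta$. Define the exceedance probabilities
\[
\FDX(\delta^n)=\Prob(\FDP>\alpha),\qquad \FNX(\delta^n)=\Prob(\FNP>\beta).
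\]
A pair $(E_0,E_1)\in[0,\infty)^2$ is \emph{achievable} if some sequence of rules satisfies
\begin{equation}\label{eq:ach}
\FDX(\delta^n)\le e^{-nE_0+o(n)},\qquad \FNX(\delta^n)\le e^{-nE_1+o(n)}.
\end{equation}
Let $\Eopt(\alpha,\beta)$ be the largest $E$ for which $(E,E)$ is achievable, and let $\Esep(\alpha,\beta)$ be its counterpart for separable rules. We ask which pairs are achievable, and whether separable rules suffice to achieve them.

\subsection{Related but different problems}\label{sec:related}

For a single simple hypothesis tested on $n$ observations, the corresponding region was found by Hoeffding and Blahut \cite{Hoeffding,Blahut}, and its symmetric point by Chernoff \cite{Chernoff}. In multiple testing, the FDX has mostly been controlled at a fixed probability \cite{LR,GW06}. Apart from \cite{NW}, the closest work is that of Basu, Fu, Saretto and Sun \cite{BFSS}. They observed that the posterior number of false discoveries is Poisson binomial, proved that ranking by the Lfdr is optimal under an FDX constraint, and proposed a step-up rule based on the posterior FDX. We start from the same reduction. Heller and Rosset \cite{HR} found optimal compound rules for criteria in expectation, and Rabinovich et al.\ \cite{RRJW} obtained decay rates of the FDR and FNR for sparse signals of growing strength. To our knowledge, the exponents in \eqref{eq:ach} have not been determined before.

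Large deviations of a single additive loss have been studied in noisy source coding and denoising \cite{WM,OW}, as has the performance of symbol-by-symbol rules. From there we borrow the decomposition of an exponent into the cost of atypical data and the cost of atypical labels given the data.

The ratios in the FDP and FNP create a further difficulty. If we reject the $k$ smallest Lfdr values, the posterior FDX is not monotone in $k$. It is zero at $k=0$. Typically it is not exponentially small for $1\le k=o(n)$, becomes exponentially small for some $k$ of order $n$, and is close to one for large $k$. So rejecting less need not be safer, and the safe values of $k$ need not form an interval. We show that the values safe for the FDP and those safe for the FNP nevertheless intersect as if they were intervals (Lemma~\ref{lem:cut}). This reduces the problem to a one-parameter family of concave programs.

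\subsection{Main results}

For real $s,r$ and $w\in[0,1]$, let
\[
\phi_s(w)=s\alpha-\log\big(1+w(e^s-1)\big),\qquad
\psi_r(w)=r\beta-\log\big(1+(1-w)(e^r-1)\big).
\]
Thus $e^{-\phi_s(W)}=\E[e^{s(1-\theta-\alpha)}\mid X]$ and $e^{-\psi_r(W)}=\E[e^{r(\theta-\beta)}\mid X]$. For a real cutoff $t$, with $x^+=x\vee0$, put
\[
\phi_{s,t}(w)=\begin{cases}\phi_s(w)&w\le t\\ \phi_s(w)^+&w>t\end{cases},\qquad
\psi_{r,t}(w)=\begin{cases}\psi_r(w)^+&w\le t\\ \psi_r(w)&w>t\end{cases}.
\]
Let $\calG_t$ be the convex hull of $\{\phi_{s,t}-E_0:s\ge0\}\cup\{\psi_{r,t}-E_1:r\ge0\}$, and define
\begin{equation}\label{eq:Gamma}
\Gamma_t=\sup_{g\in\calG_t}\big\{-\log\E e^{-g(W)}\big\},\qquad
\Gamma(E_0,E_1)=\inf_{0\le t\le1}\Gamma_t.
\end{equation}
Finally, with $W_{(1)}<\dots<W_{(n)}$ the ordered Lfdr values, set $a_0=b_n=\infty$ and
\begin{equation}\label{eq:ab}
a_k=\sup_{s\ge0}\sum_{i\le k}\phi_s(W_{(i)})\quad(k\ge1),\qquad
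b_k=\sup_{r\ge0}\sum_{i>k}\psi_r(W_{(i)})\quad(k<n).
\end{equation}

\begin{theorem}[Optimal error exponents]\label{thm:region}
For all $E_0,E_1\ge0$,
\[
\lim_{n\to\infty}-\frac1n\log\inf_{\delta^n}\big\{e^{nE_0}\FDX(\delta^n)+e^{nE_1}\FNX(\delta^n)\big\}=\Gamma(E_0,E_1).
\]
The limit is attained by rejecting the $\widehat K$ smallest Lfdr values, where
\begin{equation}\label{eq:rule}
\widehat K\in\operatorname*{arg\,max}_{0\le k\le n}\ \min\{a_k-nE_0,\ b_k-nE_1\}.
\end{equation}
Hence $(E_0,E_1)$ is achievable if and only if $\Gamma(E_0,E_1)\ge0$, and $\Eopt(\alpha,\beta)=\Gamma(0,0)$.
\end{theorem}

The formula becomes finite-dimensional below the exponents
\[
\bar E_0=\sup_{s\ge0}\big\{-\log\E e^{-\phi_s(W)\ind{W\le\alpha}}\big\},\qquad
\bar E_1=\sup_{r\ge0}\big\{-\log\E e^{-\psi_r(W)\ind{W>1-\beta}}\big\},
\]
which remain positive on the frontier.

\begin{corollary}\label{cor:simple}
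A pair with $E_0\le\bar E_0$ and $E_1\le\bar E_1$ is achievable if and only if, for every $t\in[\alpha,1-\beta]$,
\[
\sup_{\rho\in[0,1],\ s,r\ge0}\Big\{-\log\E\big[e^{-\rho\phi_s(W)}\ind{W\le t}+e^{-(1-\rho)\psi_r(W)}\ind{W>t}\big]-\rho E_0-(1-\rho)E_1\Big\}\ge0.
\]
\end{corollary}

The rule \eqref{eq:rule} is compound. This is unavoidable whenever
\begin{equation}\label{eq:near}
\E[(1-W-\beta)\ind{W\ge\alpha}]\ge0\quad\text{and}\quad\E[(W-\alpha)\ind{W\le1-\beta}]\ge0.
\end{equation}
At a frontier point $(\alpha,\beta)=(A(t),B(t))$ we have $\alpha<t<1-\beta$, and the first expectation equals $\E[(1-W-\beta)\ind{\alpha\le W\le t}]>0$. The second is positive for the same reason. So in every model, \eqref{eq:near} holds in a neighborhood of the frontier.

\begin{theorem}[Suboptimality of separable rules]\label{thm:strict}
Assume \eqref{eq:near}. If separable rules achieve a pair with $E_0,E_1>0$, then $(E_0+c,E_1+c)$ is achievable for some $c>0$.
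\end{theorem}

Unlike the gain found in \cite{NW}, this one does not require $\mFNR$ to be nonconvex. The next result gives its size near the frontier. Fix $t\in(0,1)$ and write $u=G(t)$, $\alpha=A(t)$, $\beta_0=B(t)$. Set
\begin{align*}
\lambda_0&=\frac1{t-\alpha},&\sigma_0^2&=\lambda_0^2u\alpha(1-\alpha),&\tau_0^2&=\lambda_0^2\,\E[W(1-W)\ind{W\le t}],\\
\lambda_1&=\frac1{1-t-\beta_0},&\sigma_1^2&=\lambda_1^2(1-u)\beta_0(1-\beta_0),&\tau_1^2&=\lambda_1^2\,\E[W(1-W)\ind{W>t}].
\end{align*}
Here $\sigma_0^2$ is the variance of $\lambda_0(1-\theta-\alpha)\ind{W\le t}$, and $\tau_0^2$ is the part of it that remains after $X$ is seen. The same holds for $\sigma_1^2,\tau_1^2$ and $\lambda_1(\theta-\beta_0)\ind{W>t}$. In particular $0<\tau_j<\sigma_j$.

\begin{theorem}[Exponents near the frontier]\label{thm:local}
Suppose $G$ is strictly increasing near $t$. Let $\beta=\beta_0+\epsilon$ and $\Delta=\lambda_1(1-u)\epsilon$. As $\epsilon\downarrow0$,
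\[
\Eopt(\alpha,\beta)\sim\frac{\Delta^2}{2(\sigma_0^2+\sigma_1^2+2\tau_0\tau_1)},\qquad
\Esep(\alpha,\beta)\sim\frac{\Delta^2}{2(\sigma_0^2+\sigma_1^2+2\sigma_0\sigma_1)}.
\]
In particular, $\Eopt/\Esep$ tends to a limit in $(1,2)$.
\end{theorem}

Our last main result is the analogue of Stein's lemma, in which only the FDX has to decay exponentially. Let
\[
I(t)=\sup_{s\ge0}\E[\phi_s(W)\ind{W\le t}],\qquad E_{\rm c}=\sup_tI(t)=\sup_{s\ge0}\E[\phi_s(W)^+].
\]
We write $D$ for the Kullback--Leibler divergence.

\begin{theorem}[One-sided control]\label{thm:stein}
Assume $D(f_1\|f_0)<\infty$ and $G(\alpha)>0$. Then $0<E_{\rm c}<\infty$. Among sequences of rules with $\FDX\le e^{-nE+o(n)}$, the smallest value of $\limsup\FNR$ is
\[
\begin{cases}B(t_E),\ \text{where }t_E=\max\{t:I(t)\ge E\},&\text{if }0<E\le E_{\rm c},\\ \pi_1,&\text{if }E>E_{\rm c}.\end{cases}
\]
This value jumps at $E_{\rm c}$. At $E=E_{\rm c}$ a positive fraction of the hypotheses can be rejected. For $E>E_{\rm c}$ every such sequence makes $o_\Prob(n)$ rejections.
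\end{theorem}

\subsection{Size of the gain and suboptimality of Benjamini--Hochberg}

Near the frontier the gain can be modest. Far from it, the gain is unbounded.

\begin{example}[Uniform Lfdr]\label{ex:unif}
Let $\pi_0=\frac12$, $f_0(x)=2x$ and $f_1(x)=2(1-x)$ on $(0,1)$. Then $W=X$ is uniform and the frontier is the line $\alpha+\beta=\frac12$. By \cite{NW}, compound rules give no asymptotic gain for FDR control in this model. At $\alpha=\frac14$ we have $\sigma_j^2=\frac32$, $\tau_j^2=\frac43$ and $\Delta=2\epsilon$. Hence $\Esep\sim\epsilon^2/3$, while $\Eopt\sim6\epsilon^2/17$.
\end{example}

\begin{example}[Gaussian mixture model]
Let $f_0=\mathcal N(0,1)$ and $f_1=\mathcal N(\mu,1)$ with $\mu>0$. Then
\[
\Esep(\alpha,\beta)\le\log2,\qquad\text{whereas}\qquad\Eopt(\alpha,\beta)\ge\frac{\alpha\beta\mu^2}{16}-\log2.
\]
The first bound holds in every model, by Lemma~\ref{lem:sep}. For the second, let $\hat\theta_i=\ind{X_i>\mu/2}$. Reject nothing if $\sum_i\hat\theta_i\le\beta n/2$, reject everything if $\sum_i(1-\hat\theta_i)\le\alpha n/2$, and otherwise take $\delta_i=\hat\theta_i$. In each case both levels are met if $\hat\theta^n$ has at most $\alpha\beta n/2$ errors. More errors occur with probability at most $2^n(e^{-\mu^2/8})^{\alpha\beta n/2}$.

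Now consider the Benjamini--Hochberg procedure \cite{BH}, or the moving-average rule of Sun and Cai \cite{SC} with the true Lfdr, at any fixed level. When all labels are null, both reject something with probability bounded away from zero. So their FDX exponent is at most $\log(1/\pi_0)$, and they too lose an unbounded factor as $\mu\to\infty$.
\end{example}

\subsection{Organization}

Section~\ref{sec:prelim} collects the lemmas, and Section~\ref{sec:proofs} proves the results above. Section~\ref{sec:ext} treats a fixed non-null proportion, levels below the frontier, and an unknown alternative. Section~\ref{sec:disc} lists some remaining questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Auxiliary definitions and lemmas}

The problem is symmetric under $(\theta,\delta,W,\alpha,\pi_0)\leftrightarrow(1-\theta,1-\delta,1-W,\beta,\pi_1)$, so we often prove only one of two symmetric statements. Write $Q(g)=\int g\,dQ$, $N(t)=\#\{i:W_i\le t\}$, $K=\sum_i\delta_i$, and
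\[
Y_i=\delta_i(1-\theta_i-\alpha),\qquad Y_i'=(1-\delta_i)(\theta_i-\beta).
\]
Then $\FDX=\Prob(\sum_iY_i>0)$ and $\FNX=\Prob(\sum_iY_i'>0)$.

The function $\phi_s(w)$ is concave and $1$-Lipschitz in $s$, and $\phi_0=0$. For $s>0$ it is strictly decreasing in $w$, and for $0<w<1$,
\begin{equation}\label{eq:phi}
\phi_s(w)<s(\alpha-w),\qquad\phi_s(w)\le s\alpha-(s+\log w)^+\le\log(1/w).
\end{equation}
The first bound is Jensen's inequality. The second gives, for any probability measure $Q$,
\begin{equation}\label{eq:sbound}
Q([\eta,1))\ge\alpha'>\alpha\quad\Longrightarrow\quad Q(\phi_s)<0\ \text{ for all }s>\frac{\alpha'\log(1/\eta)}{\alpha'-\alpha}.
\end{equation}
We use two standard facts \cite{DZ}. The first is that for bounded $g$,
\begin{equation}\label{eq:DV}
-\log P(e^{-g})\le D(Q\|P)+Q(g).
\end{equation}
The second is the change of measure bound: if $Q^{\otimes n}(\Omega_n)\to1$, then $P^{\otimes n}(\Omega_n)\ge e^{-nD(Q\|P)-o(n)}$.

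\begin{lemma}\label{lem:tail}
Let $Z_1,\dots,Z_m$ be independent with values in $[-\alpha,1-\alpha]$. Suppose $L(s)=\sum_i\log\E e^{sZ_i}$ attains its minimum over $[0,\infty)$ at $s_*$. Let $\sigma^2$ be the variance of $Z=\sum_iZ_i$ under the tilted law $d\widetilde\Prob=e^{s_*Z-L(s_*)}d\Prob$. If $\sigma\ge25$, then
\[
\Prob(Z>0)\ge\tfrac14\exp\big(L(s_*)-s_*\sqrt m\big).
\]
\end{lemma}
\begin{proof}
By the Berry--Esseen inequality, the standardized sum under $\widetilde\Prob$ is within $1/\sigma$ of $\mathcal N(0,1)$ in Kolmogorov distance. If $s_*=0$, then $\E Z\ge0$, so $\Prob(Z>0)\ge\frac12-\frac1\sigma$. If $s_*>0$, the tilted mean is zero, so $\widetilde\Prob(0<Z\le\sigma)\ge0.34-2/\sigma\ge\frac14$. Undo the tilt and use $\sigma\le\sqrt m$.
\end{proof}

Given $(X^n,\delta^n)$, the variables $1-\theta_i$ are independent $\mathrm{Bern}(W_i)$. Let $p_k$ and $q_k$ be the posterior probabilities of $\{\FDP>\alpha\}$ and $\{\FNP>\beta\}$ when the $k$ smallest Lfdr values are rejected. Part (a) below is the ranking argument of \cite{BFSS}.

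\begin{lemma}\label{lem:post}
(a) Every rule has $\FDX\ge\E p_K$ and $\FNX\ge\E q_K$, with equality if it rejects the $K$ smallest Lfdr values.

(b) For all $k$, $p_k\le e^{-a_k}$ and $q_k\le e^{-b_k}$.

(c) If every $W_i$ lies in $[\eta,1-\eta]$, then $p_k\ge e^{-a_k-C\sqrt n}$ and $q_k\ge e^{-b_k-C\sqrt n}$ for all $k$, where $C=C(\eta,\alpha,\beta)$.
\end{lemma}
\begin{proof}
A sum of independent Bernoulli variables is stochastically increasing in each parameter, which gives (a). Part (b) is the Chernoff bound, together with $p_0=q_n=0$.

For (c), \eqref{eq:sbound} bounds the maximizer in \eqref{eq:ab} by a constant. The tilted Bernoulli parameters are therefore bounded away from $0$ and $1$, and Lemma~\ref{lem:tail} applies for $k$ above a constant $k_0$. For $1\le k\le k_0$, use $p_k\ge\eta^{k_0}$ and $a_k\ge0$.
\end{proof}

\subsection{Reduction to a single cutoff}

Let $v$ denote the maximum in \eqref{eq:rule}, which is finite by \eqref{eq:phi}. For each $k$, at least one of $a_k-nE_0$ and $b_k-nE_1$ is at most $v$. Although neither sequence is monotone, a single cutoff decides which one we may use.

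\begin{lemma}\label{lem:cut}
There is $j\in\{1,\dots,n\}$ such that $a_k-nE_0\le v$ for all $k\ge j$, and $b_k-nE_1\le v$ for all $k<j$.
\end{lemma}
\begin{proof}
Let $k_+=\max\{k:a_k-nE_0>v\}$ and $k_-=\min\{k:b_k-nE_1>v\}$. Both exist because $a_0=b_n=\infty$. If $k_+<k_-$, take $j=k_++1$.

Suppose instead that $k_-\le k_+$. By \eqref{eq:phi}, $\phi_s(w)\le0$ for $w>\alpha$, so $a_k$ is nonincreasing on $k\ge N(\alpha)$. Since $\alpha<1-\beta$, we also have $\psi_r(w)\le0$ for $w\le\alpha$, so $b_k$ is nondecreasing on $k\le N(\alpha)$.

Let $k$ be the median of $k_-$, $N(\alpha)$ and $k_+$. Either $k=k_+$ or $N(\alpha)\le k\le k_+$, so $a_k\ge a_{k_+}$. Likewise $b_k\ge b_{k_-}$. The minimum in \eqref{eq:rule} then exceeds $v$ at $k$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:dual}
If $\Gamma_t<\infty$, there is a law $Q$ such that $D(Q\|P)+Q(g)\le\Gamma_t$ for all $g\in\calG_t$.
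\end{lemma}
\begin{proof}
Take $g_1,\dots,g_m\in\calG_t$. Let $g$ maximize $-\log P(e^{-g})$ over their convex hull, and let $dQ\propto e^{-g}dP$. The first-order condition gives $Q(g_l)\le Q(g)$ for every $l$. Hence
\[
D(Q\|P)+Q(g_l)\le D(Q\|P)+Q(g)=-\log P(e^{-g})\le\Gamma_t.
\]
So the sets $\{dQ/dP:D(Q\|P)+Q(g)\le\Gamma_t\}$, $g\in\calG_t$, have the finite intersection property. They are convex, and closed in $L^1(P)$ by Fatou's lemma, so they are weakly closed. The set for the constant function $g=-E_0$ is uniformly integrable, hence weakly compact. Their intersection is therefore nonempty.
\end{proof}

\begin{lemma}\label{lem:H}
For $s,r>0$, let $H_\rho=\E\exp(-\max\{\rho\phi_s(W),(1-\rho)\psi_r(W)\})$. Then
\[
\Gamma(E_0,E_1)\ge\min_{0\le\rho\le1}\{-\log H_\rho-\rho E_0-(1-\rho)E_1\}.
\]
\end{lemma}
\begin{proof}
It suffices to find, for each $t$, a $\rho$ with $\rho\phi_{s,t}+(1-\rho)\psi_{r,t}\ge\max\{\rho\phi_s,(1-\rho)\psi_r\}$. If $\phi_s(t)\ge0$, then $\phi_{s,t}=\phi_s^+$ and we take $\rho=1$. If $\psi_r(t)\ge0$, take $\rho=0$. Otherwise choose $\rho$ with $\rho\phi_s(t)=(1-\rho)\psi_r(t)$. By monotonicity, the maximum is then $\rho\phi_s$ on $w\le t$ and $(1-\rho)\psi_r$ on $w>t$.
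\end{proof}

\subsection{Exponents of separable rules}

For a separable rule, let $d_i(w)=\Prob(\delta_i=1\mid W_i=w)$ and $\bar d=\frac1n\sum_id_i$. Define
\[
M_s(d)=P(de^{-\phi_s}+1-d),\qquad M_r'(d)=P\big(d+(1-d)e^{-\psi_r}\big),
\]
so that $\E e^{sY_i}=M_s(d_i)$ and $\E e^{rY_i'}=M_r'(d_i)$.

\begin{lemma}\label{lem:sep}
Suppose separable rules achieve a pair with $E_0,E_1>0$. Then $E_j\le\log(1/\pi_j)$ for $j=0,1$. Moreover, there are $s,r>0$ such that, along a subsequence,
\begin{equation}\label{eq:sep}
-\frac1n\sum_i\log M_s(d_i)\ge E_0-o(1),\qquad-\frac1n\sum_i\log M_r'(d_i)\ge E_1-o(1).
\end{equation}
\end{lemma}
\begin{proof}
We have $\FNX\ge\frac1n\sum_i\E Y_i'\ge\pi_1-\beta-P(\bar d)$. So $P(\bar d)$ is bounded away from zero for large $n$. Since $W>0$, so is $\E[W\bar d(W)]$. Hence there is $c>0$ such that at least $cn$ indices satisfy $\Prob(Y_i=1-\alpha)\ge c$. Call these indices good. If a good index is falsely rejected and all other labels are null, then $\FDP=1$. Thus $\FDX\ge c\pi_0^{n-1}$, which proves the first claim.

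Every index has $\Prob(Y_i\ge0)\ge\pi_0$ and $\Prob(Y_i\le0)\ge\pi_1$. Therefore $L_n(s)=\sum_i\log M_s(d_i)$ satisfies
\[
L_n(s)/n\ge\log(c\pi_0)+c(1-\alpha)s,
\]
and its minimizer $s_n$ over $[0,\infty)$ is at most a constant $S$. Tilting by $s_n$ multiplies each point mass of $Y_i$ by at least $e^{-S}$. So every good index has tilted variance bounded away from zero.

Lemma~\ref{lem:tail} now gives $L_n(s_n)\le-nE_0+o(n)$. Pass to a subsequence on which $s_n\to s$, and use that $L_n/n$ is $1$-Lipschitz. We have $s>0$ because $E_0>0$. The second inequality is symmetric.
\end{proof}

\section{Proofs of main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:region}}

\paragraph{Achievability.}
By Lemma~\ref{lem:post}, the rule \eqref{eq:rule} has $e^{nE_0}\FDX+e^{nE_1}\FNX\le2\E e^{-v}$. Take $j$ from Lemma~\ref{lem:cut} and let $T=W_{(j)}$. Since $\phi_s$ is decreasing, $\sum_i\phi_{s,T}(W_i)=\sum_{i\le k}\phi_s(W_{(i)})$ for some $k\ge j$. Similarly, replacing the term $\psi_r(T)^+$ by $\psi_r(T)$ turns $\sum_i\psi_{r,T}(W_i)$ into $\sum_{i>k}\psi_r(W_{(i)})$ for some $k<j$. Thus, for all $s,r\ge0$,
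\begin{equation}\label{eq:atT}
\sum_i(\phi_{s,T}(W_i)-E_0)\le v,\qquad\sum_i(\psi_{r,T}(W_i)-E_1)\le v+r.
\end{equation}

Fix $\gamma<\Gamma(E_0,E_1)$. For each $t\in[0,1]$, choose $g\in\calG_t$ with $P(e^{-g})<e^{-\gamma}$, written as a finite convex combination. Form $\tilde g_t$ by replacing each $\phi_{s,t}$ in it by $\phi_{s,t+\eta_t}$ and each $\psi_{r,t}$ by $\psi_{r,t-\eta_t}$. Since $P$ has no atoms, $P(e^{-\tilde g_t})\le e^{-\gamma}$ for small enough $\eta_t>0$.

Finitely many of the intervals $(t-\eta_t,t+\eta_t)$ cover $[0,1]$. Let $t_1,\dots,t_m$ be their centers, and let $S$ bound all parameters $r$ that occur in $\tilde g_{t_1},\dots,\tilde g_{t_m}$. The function $\phi_{s,t}$ is nonincreasing in $t$, and $\psi_{r,t}$ is nondecreasing in $t$. So if $T$ lies in the $l$th interval, \eqref{eq:atT} gives $\sum_i\tilde g_{t_l}(W_i)\le v+S$. Consequently
\[
\E e^{-v}\le e^S\sum_{l=1}^mP(e^{-\tilde g_{t_l}})^n\le me^{S-n\gamma},
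\]
where $m$ and $S$ do not depend on $n$.

\paragraph{Converse.}
Fix $t$ with $\Gamma_t<\infty$ and take $Q$ from Lemma~\ref{lem:dual}. To use Lemma~\ref{lem:post}(c) we need to truncate $Q$. Let $Q_\eta$ be $Q$ conditioned on $[\eta,1-\eta]$. Then $D(Q_\eta\|P)\to D(Q\|P)$ as $\eta\downarrow0$. We claim that
\begin{equation}\label{eq:trunc}
\limsup_{\eta\downarrow0}\ \sup_{s\ge0}Q_\eta(\phi_{s,t})\le J:=\sup_{s\ge0}Q(\phi_{s,t}).
\end{equation}
Since $J\ge0$, we need only consider $s$ with $Q_\eta(\phi_{s,t})>0$. Then $\phi_s(\eta)>0$, so $\phi_{s,t}>0$ on $(0,\eta)$, and
\[
Q([\eta,1-\eta])\,Q_\eta(\phi_{s,t})\le J-\int_{(1-\eta,1)}\phi_{s,t}\,dQ.
\]
If $t<1$, the integrand is nonnegative once $\eta<1-t$. If $t=1$, then $\phi_{s,t}=\phi_s$. In that case choose $\eta_0>0$ and $\alpha'$ with $Q([\eta_0,1))>\alpha'>\alpha$. For small $\eta$, \eqref{eq:sbound} applied to $Q_\eta$ and $\eta_0$ bounds $s$ independently of $\eta$, so the integral tends to zero uniformly. This proves \eqref{eq:trunc}, and the same holds for $\psi$.

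Given $\zeta>0$, we can thus fix $\eta$ such that
\[
Q_\eta(g)\le\Gamma_t-D(Q_\eta\|P)+\zeta\qquad\text{for all }g\in\calG_t.
\]
Draw the $W_i$ iid from $Q_\eta$. By \eqref{eq:sbound}, the suprema in \eqref{eq:ab} may be restricted to a fixed interval $[0,S]$. Hence
\begin{equation}\label{eq:envelope}
\begin{aligned}
a_k&\le\sup_{0\le s\le S}\sum_i\phi_{s,t}(W_i)&&\text{for }k\ge N(t)\vee1,\\
b_k&\le\sup_{0\le r\le S}\sum_i\psi_{r,t}(W_i)&&\text{for }k\le N(t)\wedge(n-1).
\end{aligned}
\end{equation}
These two ranges cover $\{0,\dots,n\}$. The summands are $1$-Lipschitz in $s$ and $r$, so the law of large numbers holds uniformly on $[0,S]$. Therefore the event
\[
\Omega_n=\big\{\text{all }W_i\in[\eta,1-\eta]\ \text{ and }\ v\le n(\Gamma_t-D(Q_\eta\|P)+2\zeta)\big\}
\]
has $Q_\eta^{\otimes n}$-probability tending to one. By Lemma~\ref{lem:post}(a,c) and change of measure, every rule satisfies
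\[
e^{nE_0}\FDX+e^{nE_1}\FNX\ge\E\big[e^{-v-C\sqrt n}\mathbf 1_{\Omega_n}\big]\ge e^{-n(\Gamma_t+2\zeta)-o(n)}.
\]
Let $\zeta\downarrow0$ and take the infimum over $t$. The last sentence of the theorem follows from the limit and the identity $\Gamma(E_0+c,E_1+c)=\Gamma(E_0,E_1)-c$.\qed

\begin{proof}[Proof of Corollary~\ref{cor:simple}]
For $t<\alpha$ we have $\phi_{s,t}\ge\phi_{s,\alpha}=\phi_s\ind{w\le\alpha}$, so $\Gamma_t\ge\bar E_0-E_0\ge0$. The case $t>1-\beta$ is symmetric. For $t\in[\alpha,1-\beta]$, the positive parts in $\phi_{s,t}$ and $\psi_{r,t}$ vanish by \eqref{eq:phi}. These functions are then concave in $s$ and $r$. So each member of $\calG_t$ lies pointwise below one that uses a single $s$ and a single $r$, and $\Gamma_t$ is the displayed supremum.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:strict}}

Take $s,r$ and the subsequence from Lemma~\ref{lem:sep}. By Theorem~\ref{thm:region}, Lemma~\ref{lem:H} and continuity in $\rho$, it suffices to show that
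\begin{equation}\label{eq:goal}
-\log H_\rho>\rho E_0+(1-\rho)E_1\qquad\text{for each }\rho\in[0,1].
\end{equation}

Let $0<\rho<1$. For measurable $d:(0,1)\to[0,1]$, draw $\delta\sim\mathrm{Bern}(d(W))$. H\"older's inequality gives
\[
H_\rho\le\E\Big[\big(e^{-\delta\phi_s(W)}\big)^\rho\big(e^{-(1-\delta)\psi_r(W)}\big)^{1-\rho}\Big]<M_s(d)^\rho M_r'(d)^{1-\rho}.
\]
The last inequality is strict. Equality would make $\delta\phi_s(W)-(1-\delta)\psi_r(W)$ almost surely constant, which would confine $W$ to two values.

The functions $d$ form a weakly compact subset of $L^2(P)$, on which the right side is weakly continuous. So the right side is at least $e^cH_\rho$ for some $c>0$ independent of $d$. Take logarithms, average over $d=d_1,\dots,d_n$, and use \eqref{eq:sep} to obtain \eqref{eq:goal}.

Let $\rho=1$, so that $H_1=P(e^{-\phi_s^+})$. Put $\kappa(d)=\E[d(W)\ind{W\ge\alpha}]$. Comparing integrands gives $M_s(d)-H_1\ge(e^{-\phi_s(\alpha)}-1)\kappa(d)$. Since $\phi_s(\alpha)<0$ and $M_s(d)\le e^s$, there is $c>0$ such that
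\[
-\log H_1\ge-\log M_s(d)+c\,\kappa(d)\qquad\text{for all }d.
\]
On the other hand, by Jensen's inequality, $\alpha<1-\beta$ and \eqref{eq:near},
\[
-\frac1r\log M_r'(d)\le\E[(1-d(W))(\beta-1+W)]\le\E[(\beta-1+W)\ind{W\ge\alpha}]+\kappa(d)\le\kappa(d).
\]
Averaging over the $d_i$ yields $-\log H_1\ge E_0+cE_1/r>E_0$. The case $\rho=0$ is symmetric.\qed

\subsection{Proof of Theorem~\ref{thm:local}}

Asymptotic notation in this subsection refers to $\epsilon\downarrow0$. Uniformly in $w$,
\begin{equation}\label{eq:taylor}
\begin{aligned}
\phi_s(w)&=s(\alpha-w)-\tfrac12s^2w(1-w)+O(s^3),\\
\psi_r(w)&=r(\beta-1+w)-\tfrac12r^2w(1-w)+O(r^3).
\end{aligned}
\end{equation}
Let $\ell_0(w)=\lambda_0(\alpha-w)$ and $\ell_1(w)=\lambda_1(\beta_0-1+w)$, so that $\ell_0(t)=\ell_1(t)=-1$. Put $h_0=\ell_0\ind{w\le t}$, $h_1=\ell_1\ind{w>t}$ and $h=h_0+h_1$. Then $P(h_j)=0$ and $P(h_j^2)=\sigma_j^2-\tau_j^2$. Write
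\[
\tau=\tau_0+\tau_1,\qquad V=P(h^2)+\tau^2=\sigma_0^2+\sigma_1^2+2\tau_0\tau_1,\qquad x=\Delta/V.
\]

\paragraph{Lower bound on $\Eopt$.}
Apply Lemma~\ref{lem:H} with $E_0=E_1=0$, $s=x\lambda_0/\rho_*$ and $r=x\lambda_1/(1-\rho_*)$, where $\rho_*=\tau_0/\tau$. Let $\rho_\epsilon$ attain the minimum there. Passing to subsequences, we may assume $\rho_\epsilon\to\rho$.

Suppose $\rho\ne\rho_*$, and put $c_0=\rho/\rho_*$ and $c_1=(1-\rho)/(1-\rho_*)$. Then
\[
-\log H_{\rho_\epsilon}=xP(\max\{c_0\ell_0,c_1\ell_1\})+o(x).
\]
The maximum is at least $c_0h_0+c_1h_1$, which has mean zero. Since $c_0\ell_0(t)\ne c_1\ell_1(t)$, it is strictly larger on an interval adjacent to $t$, and that interval has positive mass. So $-\log H_{\rho_\epsilon}$ is at least a positive multiple of $x$, which is more than we need.

Suppose $\rho=\rho_*$. The maximum in $H_{\rho_\epsilon}$ is at least $g=\rho_\epsilon\phi_s\ind{w\le t}+(1-\rho_\epsilon)\psi_r\ind{w>t}$. By \eqref{eq:taylor}, $g=xh+o(x)$ uniformly, and
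\[
P(g)=x\Delta-\frac{x^2}2\Big(\frac{\tau_0^2}{\rho_*}+\frac{\tau_1^2}{1-\rho_*}\Big)+o(x^2)=x\Delta-\frac{x^2\tau^2}2+o(x^2).
\]
Hence $-\log H_{\rho_\epsilon}\ge P(g)-\frac12x^2P(h^2)+o(x^2)=\Delta^2/(2V)+o(x^2)$.

\paragraph{Upper bound on $\Eopt$.}
Let $dQ=(1-xh)\,dP$, so that $D(Q\|P)=\frac12x^2P(h^2)+o(x^2)$. Choose $z<t$ with $G(t)-G(z)=x(P(h_0^2)+\tau_0\tau)$. Then $z\to t$, so $z\in[\alpha,1-\beta]$ for small $\epsilon$. Using $\ell_0(t)=\ell_1(t)=-1$ and $\Delta=xV$,
\begin{align*}
\lambda_0Q\big((\alpha-w)\ind{w\le z}\big)&=-xP(h_0^2)+G(t)-G(z)+o(x)=x\tau_0\tau+o(x),\\
\lambda_1Q\big((\beta-1+w)\ind{w>z}\big)&=\Delta-xP(h_1^2)-G(t)+G(z)+o(x)=x\tau_1\tau+o(x).
\end{align*}
By \eqref{eq:taylor} and concavity, $\sup_sQ(\phi_{s,z})$ and $\sup_rQ(\psi_{r,z})$ both equal $\frac12x^2\tau^2+o(x^2)$. Now \eqref{eq:DV} gives
\[
\Eopt\le\Gamma_z\le\tfrac12x^2V+o(x^2)=\Delta^2/(2V)+o(x^2).
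\]

\paragraph{Separable rules.}
For a function $d$, let $m_0(d)=P(d\ell_0)$ and $m_1(d)=P((1-d)(\ell_1+\lambda_1\epsilon))$. Thus $m_0(d_i)=-\lambda_0\E Y_i$ and $m_1(d_i)=-\lambda_1\E Y_i'$. Let $d_*=\ind{w\le t}$. Since $\ell_0-\ell_1=(\lambda_0+\lambda_1)(t-w)$,
\begin{equation}\label{eq:margin}
m_0(d)+m_1(d)=\lambda_1\epsilon P(1-d)-(\lambda_0+\lambda_1)P\big(|t-w|\,|d-d_*|\big).
\end{equation}

Suppose separable rules achieve $(E,E)$ with $E>0$, and take $n$ large along the subsequence of Lemma~\ref{lem:sep}. By \eqref{eq:sep} and Jensen's inequality, $m_j=m_j(\bar d)$ is positive for $j=0,1$. So the last term of \eqref{eq:margin} is $O(\epsilon)$. As $P$ has no atom at $t$,
\[
\frac1n\sum_iP(|d_i-d_*|)=P(|\bar d-d_*|)=o(1),
\]
uniformly in the rule and in such $n$. It follows that $m_0+m_1\le\Delta+o(\epsilon)$, and that the average variance of the $\lambda_0Y_i$ is $\sigma_0^2+o(1)$.

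The convex function $s\mapsto\frac1n\sum_i\log M_s(d_i)$ therefore has first derivative $-m_0/\lambda_0$ and second derivative $\sigma_0^2/\lambda_0^2+o(1)$ at zero. Its third derivative is at most one in absolute value. So its minimum is $-(1+o(1))m_0^2/(2\sigma_0^2)$. With the symmetric statement and \eqref{eq:sep}, letting $n\to\infty$ gives
\[
E\le(1+o(1))\limsup_n\min_{j=0,1}\frac{m_j^2}{2\sigma_j^2}\le(1+o(1))\frac{\Delta^2}{2(\sigma_0+\sigma_1)^2}.
\]

Conversely, take $d_i=\ind{w\le z}$ with $G(t)-G(z)=\Delta\sigma_0/(\sigma_0+\sigma_1)$. Then $m_j\sim\Delta\sigma_j/(\sigma_0+\sigma_1)$, and the Chernoff bound with the same expansion attains this value.\qed

\subsection{Proof of Theorem~\ref{thm:stein}}\label{sec:stein}

Since $D(f_1\|f_0)<\infty$, we have $\E\log(1/W)<\infty$. By \eqref{eq:phi}, $0\le I(t)\le\E[\log(1/W)\ind{W\le t}]$, which vanishes as $G(t)\to0$. Where $G(t)$ is bounded away from zero, \eqref{eq:sbound} bounds the maximizing $s$. Hence $I$ is continuous on $[0,1]$.

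By concavity in $s$, $I(t)>0$ exactly when $G(t)>0$ and $A(t)<\alpha$. In particular $I(\alpha)>0$, and $I(t)=0$ when $G(t)=1$. Thus $E_{\rm c}$ is positive, finite and attained. For $0<E\le E_{\rm c}$ we have $I(t_E)=E$ and $0<G(t_E)<1$, so $B(t_E)<\pi_1$.

For achievability with $E\le E_{\rm c}$, reject $\{i:W_i\le t_E\}$ if $a_{N(t_E)}\ge nE-n^{2/3}$, and reject nothing otherwise. Lemma~\ref{lem:post}(b) gives $\FDX\le e^{-nE+n^{2/3}}$. Chebyshev's inequality, at the $s$ that attains $I(t_E)$, shows that the first case has probability tending to one. So $\FNR\to B(t_E)$. For $E>E_{\rm c}$, reject nothing.

For the converse, let $u_E=G(t_E)$ if $E\le E_{\rm c}$, and $u_E=0$ otherwise. Fix $z$ with $u_E<G(z)<1$. Each $\phi_{s,z}$ equals $\phi_s\ind{w\le t}$ for some $t\ge z$. Therefore
\[
J:=\sup_{s\ge0}P(\phi_{s,z})\le\max_{t\ge z}I(t)<E.
\]
Choose $\alpha'\in(\alpha,1)$ and $\eta>0$ with $G(\eta)<(1-\alpha')G(z)$. With probability tending to one, the following holds for all $k\ge N(z)$: among the $k$ smallest Lfdr values, at least $\alpha'k$ exceed $\eta$, and a number of order $n$ lie in $[\eta,z]$. Then \eqref{eq:sbound} bounds the maximizer in $a_k$, and the tilted variance is of order $n$.

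Lemma~\ref{lem:tail}, the first line of \eqref{eq:envelope} and the uniform law of large numbers now give $\min_{k\ge N(z)}p_k\ge e^{-n(J+E)/2}$ with probability tending to one. Since $\E p_K\le e^{-nE+o(n)}$, we conclude that $\Prob(K\ge N(z))\to0$. As $z$ was arbitrary,
\begin{equation}\label{eq:Kbound}
K/n\le u_E+o_\Prob(1).
\end{equation}
On $\{K<N(z)\}$, the posterior mean of the FNP is at least the average of $1-W_i$ over $\{i:W_i>z\}$. Hence $\liminf\FNR\ge B(z)$. Let $G(z)\downarrow u_E$.\qed

\section{Extensions}\label{sec:ext}

\subsection{Fixed non-null proportion}

Suppose now that $\theta^n$ is uniform over the vectors with exactly $n_1$ ones, where $n_1/n\to\pi_1$. Let $W_i$ be the same function of $X_i$ as before, and let $\Efix(\alpha,\beta)$ be the analogue of $\Eopt(\alpha,\beta)$. Nie and Wu \cite{NW} showed that this change of model leaves both of their limits unchanged. It does change the exponent, and the form of the optimal rule. Put
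\[
\kappa=\frac{\pi_1-\beta}{1-\alpha-\beta},\qquad x_0=\frac{\alpha\kappa}{\pi_0},\qquad x_1=\frac{(1-\alpha)\kappa}{\pi_1},\qquad F_j(z)=\Prob(W\le z\mid\theta=j),
\]
and write $\kl$ for the divergence between Bernoulli laws.

\begin{theorem}\label{thm:fixed}
In the setting of Theorem~\ref{thm:local}, for all sufficiently small $\epsilon>0$,
\[
\Efix(\alpha,\beta)=\min_ze(z),\qquad e(z)=\pi_0\,\kl(x_0\|F_0(z))+\pi_1\,\kl(x_1\|F_1(z)).
\]
This exponent is attained by rejecting the $\lfloor\kappa n\rfloor$ smallest $W_i$. Moreover,
\[
\Efix(\alpha,\beta)\ge(1+o(1))\frac{\Delta^2}{2(\sigma_0^2+\sigma_1^2)}\qquad\text{as }\epsilon\downarrow0,
\]
so $\Efix(\alpha,\beta)>\Eopt(\alpha,\beta)$ for small $\epsilon$.
\end{theorem}

This rule uses the densities only through the order of the likelihood ratios. In the Gaussian model it does not depend on $\mu$. In Example~\ref{ex:unif} the lower bound is $2\epsilon^2/3$ to leading order, almost twice $\Eopt$.

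\begin{proof}
At $\epsilon=0$ we have $\kappa=u$ and $x_j=F_j(t)$. For $\epsilon>0$, $0<u-\kappa=O(\epsilon)$. Define $z_j$ by $F_j(z_j)=x_j$. Since $\pi_0\,dF_0=w\,dG$ and $\pi_1\,dF_1=(1-w)\,dG$, we have $z_j\to t$ and $G(z_j)-u=O(\epsilon)$. The point $z$ with $G(z)=\kappa$ has $A(z)<\alpha$, which gives $z_1<z<z_0$. The function $e$ is nonincreasing to the left of $z_1$ and nondecreasing to the right of $z_0$. So it has a minimizer $z_*\in[z_1,z_0]$.

\emph{Achievability.} Let $R_0$ and $R_1$ count the rejected nulls and non-nulls, so that $R_0+R_1=K=\lfloor\kappa n\rfloor$. Note that $\pi_1-\beta(1-\kappa)=(1-\alpha)\kappa$. Hence exceeding either level implies both
\[
R_0\ge n\pi_0x_0-o(n)\quad\text{and}\quad R_1\le n\pi_1x_1+o(n).
\]
Partition $(0,1]$ into $(0,z_1]$, $(z_0,1]$, and finitely many short intervals between them. If $W_{(K)}$ lies in the cell $(y,y']$, then at least $R_0$ nulls have $W_i\le y'$, and at most $R_1$ non-nulls have $W_i\le y$. These two counts are independent binomials.

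The Chernoff bound gives the exponents $e(z_1)$ and $e(z_0)$ for the outer cells. For an inner cell it gives $\pi_0\kl(x_0\|F_0(y'))+\pi_1\kl(x_1\|F_1(y))$. Letting the mesh tend to zero yields the exponent $e(z_*)$.

\emph{Converse.} We may assume that the rule rejects the $K$ smallest $W_i$. Indeed, suppose $i$ is rejected, $j$ is not, and $W_j<W_i$. Given the data and the other labels, either $\theta_i=\theta_j$, or exactly one of them is $1$ and it is more likely to be $\theta_j$. So swapping the two decisions stochastically increases $R_1$. For fixed $K$, both error proportions are nonincreasing in $R_1$.

Let $Q$ be a law of $(\theta,W)$ with $Q(\theta=1)=\pi_1$, obtained as follows. Rescale the null law of $W$ by a constant on each side of $z_*$, so that $\{W\le z_*\}$ has mass $x_0+\eta$. Rescale the non-null law in the same way, so that this set has mass $x_1$. Direct calculation gives
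\begin{equation}\label{eq:fixedQ}
\E_Q[(1-\theta-\alpha)\ind{W\le z_*}]=(1-\alpha)\pi_0\eta,\qquad\E_Q[(\theta-\beta)\ind{W>z_*}]=\beta\pi_0\eta.
\end{equation}
For small $\epsilon$ and $\eta>0$, all four scale factors are close to one. So $Q(\theta=0\mid W=w)$ is uniformly close to $w$. Since $\alpha<t<1-\beta_0$, it is above $\alpha$ for $w>z_*$ and below $1-\beta$ for $w\le z_*$. Thus the first expectation in \eqref{eq:fixedQ} can only grow when the threshold is raised, and the second can only grow when it is lowered.

Generate the $W_i$ from the rescaled laws. By the Glivenko--Cantelli theorem for each of the two groups, with probability tending to one \emph{every} threshold violates one of the two levels. Changing measure in each group, and then letting $\eta\downarrow0$, gives $\FDX+\FNX\ge e^{-ne(z_*)-o(n)}$.

\emph{Lower bound on $e(z_*)$.} Take $\eta=0$. Then $e(z_*)$ is the divergence of $Q$ from the two-group law of $(\theta,W)$. By \eqref{eq:fixedQ}, the variable
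\[
Z=\lambda_0(1-\theta-\alpha)\ind{W\le z_*}+\lambda_1(\theta-\beta)\ind{W>z_*}
\]
has $\E_QZ=0$. Under the two-group law, its mean is $-\Delta+o(\epsilon)$ by \eqref{eq:margin}, and its variance tends to $\sigma_0^2+\sigma_1^2$. By \eqref{eq:DV}, $e(z_*)\ge-\log\E e^{yZ}$ for every $y$. Take $y=\Delta/(\sigma_0^2+\sigma_1^2)$.
\end{proof}

\subsection{Levels below the frontier}

Below the frontier, the probability of meeting both levels is exponentially small. In this regime separable rules are optimal, in contrast to Theorem~\ref{thm:strict}.

\begin{proposition}\label{prop:sc}
In the random mixture model, let $c_*=\inf_{s,r\ge0}\E\max\{e^{-\phi_{-s}(W)},e^{-\psi_{-r}(W)}\}$. For every $n$ and every rule,
\[
\Prob(\FDP\le\alpha,\ \FNP\le\beta)\le c_*^n.
\]
Some separable rule attains $c_*^ne^{-o(n)}$. If $\beta<\mFNR(\alpha)$, then $c_*<1$.
\end{proposition}
\begin{proof}
The indicator of success is at most $\exp(-s\sum_iY_i-r\sum_iY_i')$. Its conditional mean given $(X^n,\delta^n)$ is at most $\prod_i\max\{e^{-\phi_{-s}(W_i)},e^{-\psi_{-r}(W_i)}\}$. This proves the bound.

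For the separable rule with all $d_i=d$, let $F(d,s,r)=\E e^{-sY_1-rY_1'}$. This function is affine and weakly continuous in $d$, and convex and continuous in $(s,r)$. By Sion's minimax theorem, some $d$ has $\inf_{s,r\ge0}F(d,s,r)=c_*$.

If $\delta_1$ is not almost surely constant, all four values of $(\theta_1,\delta_1)$ have positive probability. The constraints $\E_QY_1\le0$ and $\E_QY_1'\le0$ on a law $Q$ of $(\theta_1,\delta_1)$ are then strictly feasible. By Sanov's theorem, the success exponent is the least divergence of such a $Q$ from the true law. By Lagrange duality, this equals $-\log c_*$. If $\delta_1$ is constant, one constraint is vacuous and the same argument applies to the other.

Finally, if $c_*=1$, then $F(d,\cdot,\cdot)$ is minimized at the origin. So $\E Y_1\le0$ and $\E Y_1'\le0$, which implies $\beta\ge\mFNR(\alpha)$.
\end{proof}

\subsection{Unknown alternative}

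Under shape constraints, the optimal FDR--FNR tradeoff can be reached without knowing $f_1$ \cite{NW}. Hoeffding's test \cite{Hoeffding} does not need the alternative either. Theorem~\ref{thm:stein} has no such version over unrestricted alternatives: a rule that is optimal at $f_1$ violates the FDX constraint at alternatives arbitrarily close to $f_1$.

\begin{proposition}\label{prop:adapt}
In Theorem~\ref{thm:stein}, let $0<E\le E_{\rm c}$. Suppose a sequence of rules has $\FDX\le e^{-nE+o(n)}$ and $\FNR\to B(t_E)$. For every $\eta\in(0,1)$ there are $E'<E$ and a density $f_1'$ within total variation $\eta$ of $f_1$ such that, in the model $(\pi_0,f_0,f_1')$, the same rules have $\FDX\ge e^{-nE'}$ for all large $n$.
\end{proposition}
\begin{proof}
Write $t=t_E$, $b=B(t)$ and $\delta_i^*=\ind{W_i\le t}$. We first show that $\delta^n$ is close to $(\delta_i^*)$. Let $Z_n$ be the posterior mean of the FNP. By the law of large numbers,
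\[
(n-K)(Z_n-b)=(1-t-b)(N(t)-K)+\sum_i|\delta_i-\delta_i^*|\,|t-W_i|+o_\Prob(n).
\]
Since $1-t-b>0$, \eqref{eq:Kbound} gives $Z_n\ge b-o_\Prob(1)$. As $Z_n$ is bounded and $\E Z_n\to b$, we get $Z_n\to b$ in probability. The sum in the display is therefore $o_\Prob(n)$. Since $P$ has no atom at $t$, $\sum_i|\delta_i-\delta_i^*|=o_\Prob(n)$.

Let $\Pi$ be the law of $(\theta,X)$, and define
\[
dQ_s=\exp\big\{(s(1-\theta-\alpha)+\phi_s(W))\ind{W\le t}\big\}\,d\Pi.
\]
This tilt leaves the law of $X$ unchanged. So under $Q_s^{\otimes n}$ we still have $\sum_i|\delta_i-\delta_i^*|=o_\Prob(n)$, and the FDP converges to $Q_s(\theta=0\mid W\le t)$. This limit is strictly increasing in $s$. By the first-order condition, it equals $\alpha$ at the $s_*>0$ that attains $I(t)$. Hence $D(Q_{s_*}\|\Pi)=I(t)=E$.

Under $Q_{s_*}$, the density of $X$ given $\theta=1$ is $\tilde f\propto f_1/(1+W(e^{s_*}-1)\ind{W\le t})$, which differs from $f_1$. Let $f_1'=(1-\eta)f_1+\eta\tilde f$, and let $\Pi'$ be the corresponding two-group law. By the chain rule and convexity of the divergence,
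\[
D(Q_{s_*}\|\Pi')\le E-\eta\,Q_{s_*}(\theta=1)\,D(\tilde f\|f_1)<E.
\]
For $s$ slightly above $s_*$ we still have $D(Q_s\|\Pi')<E$, while $Q_s^{\otimes n}(\FDP>\alpha)\to1$. Change of measure completes the proof.
\end{proof}

\section{Conclusions and discussion}\label{sec:disc}

Whether compound rules help in the two-group model depends on how errors are measured. By \cite{NW}, they help in expectation when the marginal tradeoff is nonconvex, and they do not help if the exceedance probabilities need only vanish. We have shown that they help in every atomless model once the rate of vanishing is counted. The mechanism is different from convexification. A compound rule sees part of the fluctuation of the two error counts, and moves its cutoff to protect the constraint that is more at risk.

Several questions remain. We have not classified the levels outside \eqref{eq:near} at which a separable rule is optimal, nor found the fixed-proportion exponent far from the frontier. Proposition~\ref{prop:adapt} shows that an unknown alternative has a cost in the one-sided problem. The size of that cost is open, as are its counterparts for the full region and under shape constraints on $f_1$.

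\begin{thebibliography}{RRJW20}

\bibitem[BFSS21]{BFSS} P.~Basu, L.~Fu, A.~Saretto and W.~Sun. An empirical Bayes approach to controlling the false discovery exceedance. arXiv:2111.03885, 2021.

\bibitem[BH95]{BH} Y.~Benjamini and Y.~Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B}, 57:289--300, 1995.

\bibitem[Bla74]{Blahut} R.~E. Blahut. Hypothesis testing and information theory. \emph{IEEE Trans. Inform. Theory}, 20:405--417, 1974.

\bibitem[Che52]{Chernoff} H.~Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Ann. Math. Statist.}, 23:493--507, 1952.

\bibitem[DZ98]{DZ} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, 2nd edition, 1998.

\bibitem[ETST01]{ETST} B.~Efron, R.~Tibshirani, J.~D. Storey and V.~Tusher. Empirical Bayes analysis of a microarray experiment. \emph{J. Amer. Statist. Assoc.}, 96:1151--1160, 2001.

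\bibitem[GW02]{GW02} C.~Genovese and L.~Wasserman. Operating characteristics and extensions of the false discovery rate procedure. \emph{J. R. Stat. Soc. B}, 64:499--517, 2002.

\bibitem[GW06]{GW06} C.~Genovese and L.~Wasserman. Exceedance control of the false discovery proportion. \emph{J. Amer. Statist. Assoc.}, 101:1408--1417, 2006.

\bibitem[Hoe65]{Hoeffding} W.~Hoeffding. Asymptotically optimal tests for multinomial distributions. \emph{Ann. Math. Statist.}, 36:369--401, 1965.

\bibitem[HR21]{HR} R.~Heller and S.~Rosset. Optimal control of false discovery criteria in the two-group model. \emph{J. R. Stat. Soc. B}, 83:133--155, 2021.

\bibitem[LR05]{LR} E.~L. Lehmann and J.~P. Romano. Generalizations of the familywise error rate. \emph{Ann. Statist.}, 33:1138--1154, 2005.

\bibitem[NW23]{NW} Y.~Nie and Y.~Wu. Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809, 2023.

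\bibitem[OW06]{OW} E.~Ordentlich and T.~Weissman. On the optimality of symbol-by-symbol filtering and denoising. \emph{IEEE Trans. Inform. Theory}, 52:19--40, 2006.

\bibitem[RRJW20]{RRJW} M.~Rabinovich, A.~Ramdas, M.~I. Jordan and M.~J. Wainwright. Optimal rates and tradeoffs in multiple testing. \emph{Statist. Sinica}, 30:741--762, 2020.

\bibitem[SC07]{SC} W.~Sun and T.~T. Cai. Oracle and adaptive compound decision rules for false discovery rate control. \emph{J. Amer. Statist. Assoc.}, 102:901--912, 2007.

\bibitem[WM02]{WM} T.~Weissman and N.~Merhav. Tradeoffs between the excess-code-length exponent and the excess-distortion exponent in lossy source coding. \emph{IEEE Trans. Inform. Theory}, 48:396--415, 2002.

\end{thebibliography}

\end{document}
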